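# Which rate functions occur in moderate deviations for Bayes posteriors?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\pi$ be an arbitrary prior for the law of i.i.d. observations in a Polish space $S$, and let $b_n$ be regularly varying of index less than one, with $b_n^2/n\to\infty$. Suppose that the posteriors satisfy a moderate deviation principle at $\mu$, in a fixed Hilbertian norm for the weak topology, along all samples whose empirical measures are within $o(b_n/n)$ of $\mu$. We prove that, for $\pi$-almost every such $\mu$, the rate function is the Fisher information plus a penalty. The penalty is homogeneous, is invariant along a closed linear subspace, and is at least $\kappa$ off that subspace. Its degree and the constant $\kappa$ depend only on $(b_n)$. If $b_n^2=o(n\log\log n)$, the rate function must be the Fisher information restricted to a subspace. If $b_n^2\sim n\log\log n$, the penalty takes no value in $(0,1)$. For finite $S$ we also prove the converse: every lower semicontinuous penalty with these properties occurs at almost every point of some prior.

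Key words: moderate deviation principle, Bayes posteriors, Fisher information, singular priors, rectifiability

## 1 Introduction

Doob's theorem [4] says that every prior gives a consistent posterior at almost every parameter value. Finer results on the tails of the posterior usually require a special prior. Ganesh and O'Connell obtained large deviation principles on finite sample spaces [8] and for Dirichlet processes [9], and Feng [7] treated the Dirichlet posterior unconditionally. On moderate scales, Eichelsbacher and Ganesh [5] found that the posterior has the same rate function as the empirical measure, namely the Fisher information. On a finite sample space they assume a prior density that is locally bounded away from zero and infinity. On general spaces they assume this for every finite partition, and also that updating commutes with passing to the partition. Ermakov [6] has recently studied moderate deviations of Bayes estimators and posterior concentration in parametric models, again with a positive continuous prior density.

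Here we ask the inverse question in Doob's generality. *Suppose nothing is known about the prior, but the posterior satisfies a moderate deviation principle. What can the rate function be?*

Let $b_n=b(n)$, where $b$ is a positive, regularly varying function of index $\gamma<1$, and put

$$r_n=\frac{b_n}{n},\qquad s_n=\frac{b_n^2}{n}.$$

We assume throughout that $s_n\to\infty$, so $\gamma\ge 1/2$. The answer involves two constants,

$$\beta=\frac{2\gamma-1}{1-\gamma},\qquad \kappa=\inf\Big\{c>0:\ \sum_{n\ge1}\frac1n e^{-cs_n}<\infty\Big\}\in[0,\infty]. \tag{1}$$

Thus $\kappa=\infty$ if $s_n=o(\log\log n)$, $\kappa=1$ if $s_n\sim\log\log n$, and $\kappa=0$ if $s_n/\log\log n\to\infty$. Note that $\kappa>0$ forces $\gamma=1/2$ and $\beta=0$. We shall use the uniform convergence theorem for regularly varying functions and Potter's bound [1, Theorems 1.5.2 and 1.5.6]. The latter gives $C_0\ge1$ such that

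$$r_m\le C_0\,(m/n)^{-\alpha}\,r_n\quad\text{for all } m\ge n,\qquad \alpha=(1-\gamma)/2. \tag{2}$$

A *rate function* is a lower semicontinuous function $J$ with values in $[0,\infty]$, and we write $J(A)=\inf_AJ$. Measures $Q_n$ satisfy the large deviation principle (LDP) with rate function $J$ if, for all Borel sets $A$,

$$-J(A^\circ)\le\liminf_{n}\frac1{s_n}\log Q_n(A)\le\limsup_{n}\frac1{s_n}\log Q_n(A)\le-J(\bar A).$$

Let $M_1(S)$ be the set of probability measures on $S$, and $M_0(S)$ the space of finite signed measures of total mass zero. For $\mu\in M_1(S)$, the *Fisher information* is

$$I_\mu(u)=\frac12\int\Big(\frac{du}{d\mu}\Big)^2d\mu$$

on the Hilbert space $\mathcal H_\mu=\{u\in M_0(S):u\ll\mu,\ du/d\mu\in L^2(\mu)\}$, and $+\infty$ elsewhere.

We study the LDP for $(\nu-\mu)/r_n$, where $\nu$ is drawn from the posterior. As in [5], it is required along every sequence of samples whose empirical measures are within $o(r_n)$ of $\mu$. We show that, outside a set of prior measure zero, its rate function is $I_\mu+K$, where $K\ge0$ and there is a closed linear subspace $V$ such that

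* **(a)** $K(0)=0$ and $K(tu)=t^{-\beta}K(u)$ for $t>0$;
* **(b)** $K(u+v)=K(u)$ for $v\in V$;
* **(c)** $K(u)\ge\kappa$ for $u\notin V$.

For finite $S$, these conditions and lower semicontinuity describe the possible rate functions exactly. Moreover, up to a null set, a rate function other than $I_\mu$ can then occur only on countably many Lipschitz images of sets of lower dimension. For Polish $S$ we prove necessity. There we measure distances in a Hilbertian norm for the weak topology, whereas [5] uses the $\tau$-topology.

The closest results outside statistics concern the tangent measures of Preiss [14]. Mattila [13] showed that unique tangent measures are almost everywhere flat. De Masi [2] showed that the points with a unique blow-up whose invariant subspace has dimension $k$ form a $k$-rectifiable set. From this theory we borrow the idea of comparing blow-ups at nearby typical points. Our hypothesis controls masses only up to factors $e^{o(s_n)}$, and the limits need not be flat. The series in (1) decides whether they are. The proof of (c) adapts the argument behind the Marcinkiewicz integral [15, Chapter I, §2.3].

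## 2 The finite case

Let $S$ be finite with $|S|\ge2$. Write $M_0=M_0(S)$, let $\|\cdot\|$ be the Euclidean norm, and let $B(u,\delta)$ denote an open ball. For $x\in S^n$, let $L(x)$ be its empirical measure. Given a prior $\pi$, let $\mathcal X_n$ be the set of samples of positive marginal probability. For $x\in\mathcal X_n$, Bayes' formula reads

$$\pi^n(d\nu\,|\,x)\ \propto\ e^{-nH(L(x)|\nu)}\,\pi(d\nu),$$

where $H$ denotes relative entropy.

**Definition:** A sequence $x_n\in\mathcal X_n$ is *close to $\mu$* if $\|L(x_n)-\mu\|=o(r_n)$. The *moderate deviation principle (MDP) holds at $\mu$ with rate function $J$* if such sequences exist and, for each of them, the measures $A\mapsto\pi^n(\mu+r_nA\,|\,x_n)$ satisfy the LDP with rate function $J$.

For strictly positive $\mu$, a single sequence is enough (see Remark 1). Call $K:M_0\to[0,\infty]$ *admissible* if it is lower semicontinuous and satisfies (a)–(c) for some linear subspace $V$ of $M_0$.

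**Theorem 1** *Let $S$ be finite and let $(b_n)$ be as in Section 1.*

1. *For every prior $\pi$ there is a $\pi$-null set $N$ with the following property. If $\mu\notin N$ and the MDP holds at $\mu$, then its rate function is $I_\mu+K_\mu$, where $K_\mu$ is admissible and is infinite off $\mathcal H_\mu$.*
2. *For these $\mu$, let $V_\mu$ be the largest linear subspace along which $K_\mu$ is invariant. For each $k\ge0$, those $\mu$ with $\dim V_\mu\le k$ are covered by countably many Lipschitz images of subsets of $\mathbb R^k$.*
3. *For every admissible $K$ there is a prior $\pi$, carried by the strictly positive measures, such that the MDP holds at $\pi$-almost every $\mu$ with rate function $I_\mu+K$.*

**Corollary** *In the setting of Theorem 1, the following statements are equivalent.*

* *For every prior $\pi$ and $\pi$-almost every $\mu$ at which the MDP holds, the rate function equals $I_\mu$ on a linear subspace and $+\infty$ elsewhere.*
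* *$\sum_n n^{-1}\exp(-c\,b_n^2/n)=\infty$ for every $c>0$.*

Indeed, if $\kappa=\infty$, an admissible $K$ is zero on $V$ and infinite elsewhere. If $\kappa<\infty$, then $K(u)=(\kappa+1)\|u\|^{-\beta}$ for $u\neq0$, with $K(0)=0$, is admissible.

For example, consider a coin with unknown bias $p\in(0,1)$. Outside a null set, the rate function is either $u^2/(2p(1-p))$ or

$$\frac{u^2}{2p(1-p)}+c_+|u|^{-\beta}1_{\{u>0\}}+c_-|u|^{-\beta}1_{\{u<0\}},\qquad c_\pm\in[\kappa,\infty].$$

By part 2, a non-zero penalty occurs only at atoms of the prior, again up to a null set. For $b_n=n^\gamma$, penalties of this shape arise from a point mass together with a density $\exp(-c|p-p_0|^{-\beta})$, as in the non-local priors of Johnson and Rossell [10].

If the prior is the Cantor distribution, the MDP fails almost everywhere, on each of our scales and with every rate function. Since there are no atoms, the rate function would have to be the Fisher information. But one of the forty equal parts of $[p,p+r_n]$ always misses the Cantor set, and the same part does so for infinitely many $n$. This contradicts the lower bound in the LDP.

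Parts 1 and 2 are proved in Section 3. The proof of part 3 uses Lemma 1, which follows it.

**Proof of Theorem 1, part 3:** Let $W$ be the orthogonal complement of $V$ in $M_0$. By (b), $K(u)$ depends only on the projection of $u$ onto $W$. We say that a finite measure $\lambda$ on $W$ has *profile $K$ at $y$* if, for all $u\in W$,

$$\lim_{\delta\downarrow0}\liminf_n\frac{\log\lambda(y+r_nB(u,\delta))}{s_n}=\lim_{\delta\downarrow0}\limsup_n\frac{\log\lambda(y+r_nB(u,\delta))}{s_n}=-K(u). \tag{3}$$

We first construct a purely atomic $\lambda$, with an atom at $0$, that has profile $K$ at each of its atoms. If $K=\infty$ on $W\setminus\{0\}$, take $\lambda=\delta_0$. Otherwise, choose a dense sequence $(e_i,c_i)_{i\ge1}$ in

$$\{(e,c)\in W\times\mathbb R:\ \|e\|=1,\ K(e)<c\}.$$

By (c) we have $c_i>\kappa$, so $Z_i=\sum_m m^{-1}e^{-c_is_m}$ is finite. Define

$$\xi=\sum_{i\ge1}\frac{2^{-i-1}}{1+Z_i}\sum_{m\ge i}\frac1m e^{-c_is_m}\,\delta_{r_me_i}.$$

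Its total mass is at most $1/2$.

We claim that $\xi$ satisfies (3) with $y=0$ for every $u\ne0$. Write $u=te$ with $t=\|u\|$, take $\delta<t/2$, and let $D_n(\delta)=\{m:|r_m/r_n-t|<\delta\}$. By (2), the ratios $m/n$ with $m\in D_n(\delta)$ stay in a compact subset of $(0,\infty)$. The uniform convergence theorem therefore shows that $\sum_{m\in D_n(\delta)}1/m$ is bounded away from zero and infinity for large $n$, and that

$$s_m/s_n=(r_m/r_n)^{-\beta}+o(1)\quad\text{uniformly in } m\in D_n(\delta).$$

If $r_me_i\in r_nB(u,\delta)$, then $m\in D_n(\delta)$ and $\|e_i-e\|<2\delta/t$. Hence

$$\limsup_n\frac1{s_n}\log\xi(r_nB(u,\delta))\le-(t+\delta)^{-\beta}\inf_{\|e'-e\|<2\delta/t}K(e').$$

If $K(e)<\infty$, fix $i$ with $\|e_i-e\|<\delta/(2t)$ and $c_i<K(e)+\delta$. The points $r_me_i$ with $m\in D_n(\delta/2)$ lie in $r_nB(u,\delta)$, so

$$\liminf_n\frac1{s_n}\log\xi(r_nB(u,\delta))\ge-(t-\delta)^{-\beta}(K(e)+\delta).$$

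As $\delta\downarrow0$, both bounds tend to $-t^{-\beta}K(e)=-K(u)$, by lower semicontinuity and (a). This proves the claim.

Next we reproduce this picture around every atom. List the distinct atoms of $\xi$ as $y_1,y_2,\dots$, with masses $p_1,p_2,\dots$. Because of the restriction $m\ge i$, we have $y_l\to0$. Choose radii $0<\rho_l\le\|y_l\|/(2l)$ such that the balls $B(y_l,\rho_l)$ are disjoint. Choose integers $\phi(l)$ such that $\|y_k\|+\rho_k<\rho_l$ for all $k\ge\phi(l)$. For $k\ge1$, put

$$\lambda_k=\delta_0+\sum p_{l_1}\cdots p_{l_q}\,\delta_{y_{l_1}+\dots+y_{l_q}},$$

where the sum runs over all non-empty finite words with $l_1\ge k$ and $l_{i+1}\ge\phi(l_i)$. Each $\lambda_k$ has total mass between $1$ and $2$. By induction on the length of the word, $\lambda_{\phi(l)}$ is carried by $B(0,\rho_l)$. Furthermore,

$$\lambda_k=\delta_0+\sum_{l\ge k}p_l\,\lambda_{\phi(l)}(\,\cdot-y_l). \tag{4}$$

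Thus each atom $y_l$ of $\xi$ with $l\ge k$ has been replaced by a mass between $p_l$ and $2p_l$, lying within distance $\rho_l=o(\|y_l\|)$ of $y_l$. For $u\ne0$, $\delta<\|u\|/4$ and large $n$, it follows that

$$\xi(r_nB(u,\delta/2))\le\lambda_k(r_nB(u,\delta))\le2\,\xi(r_nB(u,2\delta)).$$

Also $1\le\lambda_k(r_nB(0,\delta))\le2$. So every $\lambda_k$ has profile $K$ at $0$.

Put $\lambda=\lambda_1$. The balls $B(y_l,\rho_l)$ are disjoint and do not contain $0$. Iterating (4), we see that near each of its atoms $\lambda$ coincides with a multiple of some $\lambda_k$, translated to that atom. Hence $\lambda$ has profile $K$ at every atom.

Finally, let $d=\dim V$, let $\mu_0$ be the uniform distribution on $S$, and let $\mathrm{Leb}_V$ be Lebesgue measure on $V$ (a point mass if $d=0$). Take the image of $\mathrm{Leb}_V\otimes\lambda$ under $(v,y)\mapsto\mu_0+v+y$, and restrict it to the strictly positive probability measures. The result is finite and non-zero. Let $\pi$ be its normalisation.

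Almost every $\mu$ has the form $\mu_0+v+y$ with $y$ an atom of $\lambda$. A ball of radius $\delta$ in $V\oplus W$ contains a product of balls of radius $\delta/2$, and is contained in a product of balls of radius $\delta$. Moreover, $\pi(B(\mu,t))\le Ct^d$ for all $t>0$. Lemma 1 therefore applies with $z_n=r_n^d$, and part 3 is proved.

**Lemma 1** *Let $\mu$ be strictly positive, and let $K$ be a rate function on $M_0$ with $K(0)=0$. Suppose that there are numbers $z_n>0$ and constants $C,d$ such that*

$$\pi(B(\mu,Rr_n))\le CR^dz_n\qquad\text{for all } R\ge1 \text{ and } n\ge1.$$

*Suppose also that, for each $u\in M_0$, the upper and lower limits in $n$ of*

$$s_n^{-1}\log\big[\pi(\mu+r_nB(u,\delta))/z_n\big]$$

*both tend to $-K(u)$ as $\delta\downarrow0$. Then the MDP holds at $\mu$ with rate function $I_\mu+K$.*

**Proof:** The prior charges the strictly positive measures, so $\mathcal X_n=S^n$. Let $(x_n)$ be close to $\mu$, and set

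$$\Xi_n(A)=z_n^{-1}\int_{\mu+r_nA}e^{-nH(L(x_n)|\nu)}\,\pi(d\nu).$$

A Taylor expansion gives $nH(L(x_n)|\mu+r_nu)=s_n(I_\mu(u)+o(1))$, uniformly for bounded $u$. Thus the upper and lower limits of $s_n^{-1}\log\Xi_n(B(u,\delta))$ tend to $-I_\mu(u)-K(u)$ as $\delta\downarrow0$. This yields the lower bound of the LDP for open sets and, by covering, the upper bound for compact sets.

For large $n$ and $\|u\|\ge1$, Pinsker's inequality gives $nH(L(x_n)|\mu+r_nu)\ge s_n\|u\|^2/8$. Hence, for $R\ge1$,

$$\Xi_n(\|u\|\ge R)\le\sum_{i\ge0}C(2^{i+1}R)^d e^{-s_n4^iR^2/8}=O\big(e^{-s_nR^2/8}\big).$$

So the upper bound extends to closed sets. Since $\min(I_\mu+K)=0$, we get $\Xi_n(M_0)=e^{o(s_n)}$, and normalising $\Xi_n$ does not change the rate function. The lemma follows.

**Remark 1.** Let $\mu$ be strictly positive, and suppose the LDP holds with rate function $J$ along one sequence $(x_n)$ close to $\mu$. Then it holds along any other such sequence $(x'_n)$.

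To see this, put $k=\lfloor n/2\rfloor$. For large $n$, each letter occurs more often in $x_n'$ than in $x_k$. The empirical measure $\zeta_n$ of the surplus satisfies $\|\zeta_n-\mu\|=o(r_n)$, and

$$\pi^n(d\nu\,|\,x_n')\ \propto\ e^{-(n-k)H(\zeta_n|\nu)}\,\pi^k(d\nu\,|\,x_k).$$

The Taylor and Pinsker estimates above give the LDP along $(x_n')$ with rate function $2^{1-2\gamma}J(2^{\gamma-1}u)+I_\mu(u)/2$ minus its infimum. This does not depend on $(x_n')$, and the choice $x_n'=x_n$ shows that it equals $J$.

**Remark 2.** For general $\mu$, it is not enough to use only samples that $\mu$ itself can produce. Let $\nu_t=(\frac12+t,\frac12-t-t^2,t^2)$. Under the prior, let $t=0$ with probability $1/2$, and let $t$ be uniform on $[-\frac14,\frac14]$ otherwise. Take $\mu=\nu_0$ and $b_n=n^{3/4}$. Then $H(\mu|\nu_t)=3t^2+O(|t|^3)$, whereas $I_\mu((t,-t,0))=2t^2$. Along samples close to $\mu$ that avoid the third letter, the computation in Lemma 1 gives the rate function $\frac32I_\mu$, which violates (a).

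## 3 The general case

Let $S$ be a Polish space. Fix bounded continuous functions $f_1,f_2,\dots$ that determine weak convergence in $M_1(S)$ and satisfy $\sum_k\|f_k\|_\infty^2\le1$. Such a sequence always exists, and any choice will do. We embed $M_1(S)$ and $M_0(S)$ in $\ell^2$ by $\nu\mapsto(\nu(f_k))_k$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\ell^2$. This norm induces the weak topology on $M_1(S)$.

For $a\in\ell^2$, the function $f_a=\sum_ka_kf_k$ is continuous and bounded by $\|a\|$. We extend $I_\mu$ to $\ell^2$ by $+\infty$. The Cauchy–Schwarz inequality gives $I_\mu(u)\ge\|u\|^2/2$. If $X^n$ has law $\mu^{\otimes n}$, then

$$E_\mu\|L(X^n)-\mu\|^2\le1/n=o(r_n^2). \tag{5}$$

Given a prior $\pi$, let $P_n=\int\nu^{\otimes n}\pi(d\nu)$. Fix a version $\pi^n(\cdot\,|\,x)$ of the posterior, defined on a Borel set $\mathcal X_n$ with $P_n(\mathcal X_n)=1$. The MDP at $\mu$ is defined as in Section 2, with the LDP taken in $\ell^2$. For finite $S$ the two definitions agree, since all norms on $M_0$ are equivalent.

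**Theorem 2** *Let $\pi$ be any prior on $M_1(S)$ and let $(b_n)$ be as in Section 1. There is a $\pi$-null set $N$ with the following property. Suppose that $\mu\notin N$ and that the MDP holds at $\mu$ with rate function $J$. Then $J\ge I_\mu$, and the function $K=J-I_\mu$ on $\mathcal H_\mu$ satisfies (a)–(c) for a closed linear subspace $V_\mu$ of $\mathcal H_\mu$.*

*In particular, if $\kappa=\infty$, then $J=I_\mu$ on $V_\mu$ and $J=\infty$ elsewhere.*

No likelihood is available in this generality. Instead we extend the sample, and compute the probability of one event by conditioning in two different orders. The facts we need about empirical measures are collected in Lemma 2 below.

**Proof of Theorem 2:**

*Step 1: the exceptional set.* Let $\mathcal U$ be the family of open balls in $\ell^2$ with rational radii and centres in a fixed countable dense set. For $U\in\mathcal U$, $j\ge1$ and $\nu\in M_1(S)$, let $h_j^+(\nu,U)$ and $h_j^-(\nu,U)$ be the supremum and the infimum, in $[0,\infty]$, of

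$$\Big\{-\frac1{s_n}\log\pi^n(\nu+r_nU\,|\,x):\ n\ge j,\ x\in\mathcal X_n,\ \|L(x)-\nu\|<\frac{r_n}{j}\Big\}.$$

The sets $\{h_j^+(\cdot,U)>t\}$ and $\{h_j^-(\cdot,U)<t\}$ are projections of Borel sets, so these countably many functions are universally measurable. By Lusin's theorem, there is a countable family $\mathcal E$ of compact subsets of $M_1(S)$, covering $\pi$-almost every point, such that all the functions $h_j^\pm(\cdot,U)$ are continuous on each $E\in\mathcal E$.

We need three further properties, each of which holds for $\pi$-almost every $\mu$.

First, let $Q_{x,m}=\int\nu^{\otimes m}\pi^n(d\nu|x)$ be the predictive law of $m$ further observations, and let $xy$ denote concatenation. By uniqueness of disintegrations, there is a Borel set $\mathcal X_n^*\subset\mathcal X_n$ of full $P_n$-measure such that, for $x\in\mathcal X_n^*$ and all $m$, we have $xy\in\mathcal X_{n+m}$ for $Q_{x,m}$-almost every $y$, and

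$$\pi^n(d\nu\,|\,x)\,\nu^{\otimes m}(dy)=Q_{x,m}(dy)\,\pi^{n+m}(d\nu\,|\,xy). \tag{6}$$

For $\pi$-almost every $\mu$,

$$\mu^{\otimes n}(\mathcal X_n^*)=1\quad\text{for all } n. \tag{7}$$

Second, for $a\in\ell^2$ put

$$Y_n^a(x)=\int\frac{\exp(b_n\langle a,\nu-L(x)\rangle)}{E_\nu\exp(b_n\langle a,\nu-L(X^n)\rangle)}\,\pi^n(d\nu\,|\,x).$$

Then $\int Y_n^a\,dP_n=1$. By Fatou's lemma, for $\pi$-almost every $\mu$,

$$\liminf_nE_\mu Y_n^a(X^n)<\infty\quad\text{for all } a \text{ in a fixed countable dense subset of }\ell^2. \tag{8}$$

Third, for $E\in\mathcal E$ and $q\in\mathbb N$ put

$$A_n(E,q)=\{\nu:\ r_n/q\le\operatorname{dist}(\nu,E)\le qr_n\}.$$

If $\nu\in A_n(E,q)\cap A_m(E,q)$ with $m\ge n$, then $r_m\ge r_n/q^2$, so $m/n\le(C_0q^2)^{1/\alpha}$ by (2). Hence $\sum_nn^{-1}1_{A_n(E,q)}(\nu)$ is bounded uniformly in $\nu$, and $\sum_nn^{-1}\pi(A_n(E,q))<\infty$. The posterior averages to the prior, so for $\pi$-almost every $\mu$,

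$$\sum_n\frac1nE_\mu\,\pi^n(A_n(E,q)\,|\,X^n)<\infty\quad\text{for all } E\in\mathcal E,\ q\in\mathbb N. \tag{9}$$

Let $N$ consist of the points that lie in no member of $\mathcal E$, or at which one of (7)–(9) fails. From now on, fix $\mu\notin N$ at which the MDP holds with rate function $J$, and fix $E\in\mathcal E$ containing $\mu$. Write $I=I_\mu$.

The sequences $h_j^\pm(\mu,U)$ are monotone in $j$, and

$$\lim_jh_j^-(\mu,U)\ge J(\bar U),\qquad \lim_jh_j^+(\mu,U)\le J(U). \tag{10}$$

Indeed, if either inequality failed, we could choose $n_1<n_2<\cdots$ and $x_{n_j}\in\mathcal X_{n_j}$, with $\|L(x_{n_j})-\mu\|<r_{n_j}/j$, along which one of the LDP bounds fails. Filling in the other indices from a sequence close to $\mu$ would contradict the MDP.

By (5), (7) and (10), whenever $u\in U\in\mathcal U$ and $J(u)<c$,

$$\mu^{\otimes n}\big\{x:\ \pi^n(\mu+r_nU\,|\,x)\ge e^{-cs_n}\big\}\to1. \tag{11}$$

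*Step 2: $J\ge I$.* Let $J(u)<\infty$ and $\delta>0$, and take $U\in\mathcal U$ of diameter less than $\delta$ with $u\in U$. By Lemma 2, the denominator in $Y_n^a$ equals $\exp\{s_n(\frac12\operatorname{Var}_\mu f_a+o(1))\}$, uniformly for $\nu\in\mu+r_nU$. By (5) and (11), with $\mu^{\otimes n}$-probability tending to one,

$$\frac1{s_n}\log Y_n^a\ \ge\ \langle a,u\rangle-2\delta\|a\|-\tfrac12\operatorname{Var}_\mu f_a-J(u)-2\delta.$$

For $a$ as in (8), the right-hand side cannot be positive. Let $\delta\downarrow0$ and take the supremum over these $a$. The variational formula in Lemma 2 gives $J(u)\ge I(u)$.

Applying the LDP to the whole space gives $\inf J=0$. Since $J\ge\|\cdot\|^2/2$ and $J$ is lower semicontinuous, $J(0)=0$.

*Step 3: a functional equation.* Consider the tangent cone

$$T=\Big\{v\in\ell^2:\ \liminf_{t\downarrow0}\,t^{-1}\operatorname{dist}(\mu+tv,E)=0\Big\}.$$

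It contains $0$ and is invariant under multiplication by positive numbers. Fix $v\in T\cap\mathcal H_\mu$ and $\theta>0$, and put

$$c=1+\theta,\qquad \sigma=c^{2\gamma-1},\qquad w=cv/\theta.$$

We shall find a finite constant $C$ such that

$$C+\sigma J\big(c^{1-\gamma}(u-v)\big)=J(u)+\theta I(w-u)\qquad\text{for all } u\in\ell^2. \tag{12}$$

Since $r_n\to0$ and $r_{n+1}/r_n\to1$, there are infinitely many indices $n$ and points $\nu_n\in E$ such that $v_n=(\nu_n-\mu)/r_n\to v$. In this step, limits are taken along these indices. Let $m=\lfloor\theta n\rfloor$ and $n'=n+m$, so that

$$r_{n'}/r_n\to c^{\gamma-1},\qquad s_{n'}/s_n\to\sigma.$$

By (5) and (7), there is a sequence $x_n\in\mathcal X_n^*$ close to $\mu$. For $j\ge1$, let $\varepsilon_j=1/(2cj)$ and define

$$G_{n,j}=\{y\in S^m:\ \|L(y)-\mu-r_nw\|<\varepsilon_jr_n\},$$

$$\Phi_{n,j}(A)=-\frac1{s_n}\log\int_{\mu+r_nA}\nu^{\otimes m}(G_{n,j})\,\pi^n(d\nu\,|\,x_n).$$

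We first estimate $\Phi_{n,j}$ by conditioning on $\nu$. If $\nu=\mu+r_nu'$ with $\|u'-u\|<\varepsilon_j/2$, then $G_{n,j}$ contains the event $\{(L(y)-\nu)/r_n\in B(w-u,\varepsilon_j/2)\}$. Lemma 2 and the MDP therefore give, for every open set $A$ and every $u\in A$,

$$\limsup_n\Phi_{n,j}(A)\le J(u)+\theta I(w-u). \tag{13}$$

In the other direction, for $\nu=\mu+r_nu'$ and $y\in G_{n,j}$ we have

$$\langle a,L(y)-\nu\rangle\ge r_n\big(\langle a,w-u'\rangle-\varepsilon_j\|a\|\big).$$

The exponential Chebyshev inequality, Lemma 2 and the MDP give, for every closed ball $D$ and every $a\in\ell^2$,

$$\liminf_n\Phi_{n,j}(D)\ge J(D)+\theta\Big[\inf_{u'\in D}\langle a,w-u'\rangle-\varepsilon_j\|a\|-\tfrac12\operatorname{Var}_\mu f_a\Big]. \tag{14}$$

Now we condition on the new observations instead. For $U\in\mathcal U$, put $U_n=v_n+(r_{n'}/r_n)U$. By (6),

$$e^{-s_n\Phi_{n,j}(U_n)}=\int_{G_{n,j}}\pi^{n'}(\nu_n+r_{n'}U\,|\,x_ny)\,Q_{x_n,m}(dy). \tag{15}$$

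The vector $w$ was chosen so that the enlarged sample is near $\nu_n$. Indeed,

$$L(x_ny)-\nu_n=\frac n{n'}\big(L(x_n)-\mu\big)+\frac m{n'}\big(L(y)-\mu-r_nw\big)+r_n\Big(\frac m{n'}w-v_n\Big).$$

Uniformly for $y\in G_{n,j}$, this has norm at most $(\varepsilon_j+o(1))r_n$, which is less than $r_{n'}/j$ for large $n$. The integrand in (15) thus lies almost everywhere between $\exp(-s_{n'}h_j^+(\nu_n,U))$ and $\exp(-s_{n'}h_j^-(\nu_n,U))$.

By (13) with $A=\ell^2$ and $u=0$, the numbers $-s_n^{-1}\log Q_{x_n,m}(G_{n,j})=\Phi_{n,j}(\ell^2)$ have a limit point $C_j\in[0,\theta I(w)]$. Pass to a subsequence, depending on $j$ but not on $U$, along which they converge to $C_j$. The functions $h_j^\pm(\cdot,U)$ are continuous on $E$, and $\nu_n\to\mu$. Along this subsequence we therefore obtain

$$C_j+\sigma h_j^-(\mu,U)\le\liminf_n\Phi_{n,j}(U_n)\le\limsup_n\Phi_{n,j}(U_n)\le C_j+\sigma h_j^+(\mu,U). \tag{16}$$

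Let $C$ be a limit point of $(C_j)$. Given $u\in\ell^2$, put $z=c^{1-\gamma}(u-v)$, and take $U\in\mathcal U$ of radius $\rho$ with $z\in U$. For large $n$, the ball $U_n$ contains a fixed open neighbourhood of $u$, and it is contained in the closed ball $D$ of radius $3\rho$ about $u$. Combine (16) with (13) and (14), and let $j\to\infty$ along a sequence for which $C_j\to C$. By (10),

$$C+\sigma J(\bar U)\le J(u)+\theta I(w-u),$$

$$J(D)+\theta\big[\langle a,w-u\rangle-3\rho\|a\|-\tfrac12\operatorname{Var}_\mu f_a\big]\le C+\sigma J(z).$$

Let $\rho\downarrow0$, use the lower semicontinuity of $J$, and take the supremum over $a$. This proves (12).

*Step 4: properties (a) and (b).* First take $v=0$. Setting $u=0$ in (12) shows that $C=0$. Since $\sigma I(c^{1-\gamma}u)=cI(u)$, equation (12) becomes

$$\sigma K(c^{1-\gamma}u)=K(u),\qquad u\in\mathcal H_\mu.$$

With $t=c^{1-\gamma}$ we have $\sigma=t^\beta$. This proves (a) for $t>1$, and hence for all $t>0$.

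Now take any $v\in T\cap\mathcal H_\mu$. Because $\theta w=cv$,

$$I(u)+\theta I(w-u)-cI(u-v)=\theta I(w)-cI(v),\qquad u\in\mathcal H_\mu.$$

So (12) and (a) give $K(u-v)=K(u)+C'$ on $\mathcal H_\mu$, for a finite constant $C'$. Taking the infimum over $u$ on both sides gives $C'=0$.

Define

$$V_\mu=\{v\in\mathcal H_\mu:\ K(\cdot+tv)=K\ \text{ for all } t\in\mathbb R\}.$$

This is a linear subspace, and (b) holds by definition. It is closed: $K$ is lower semicontinuous in the norm of $\mathcal H_\mu$, so any $v$ in the closure satisfies $K(\cdot+tv)\le K$ for all real $t$, which forces equality. Since $T$ is a cone, we have also shown that

$$T\cap\mathcal H_\mu\subset V_\mu. \tag{17}$$

*Step 5: property (c).* Suppose that $u\in\mathcal H_\mu\setminus V_\mu$ and $K(u)<\kappa$. Then $\kappa>0$, so $\beta=0$ and $J(tu)=t^2I(u)+K(u)$ for $t>0$. Replacing $u$ by a small positive multiple, we may assume that $J(u)<c<\kappa$ for some $c$.

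By (17), $u\notin T$. Hence there is $\delta>0$ such that $\operatorname{dist}(\mu+r_nu,E)\ge2\delta r_n$ for large $n$. Choose $U\in\mathcal U$ with $u\in U\subset B(u,\delta)$. Since $\mu\in E$, every $\nu\in\mu+r_nU$ then satisfies

$$\delta r_n\le\operatorname{dist}(\nu,E)\le(\|u\|+\delta)r_n.$$

For a suitable fixed $q$ and all large $n$, (11) now gives

$$E_\mu\,\pi^n(A_n(E,q)\,|\,X^n)\ge\tfrac12e^{-cs_n}.$$

By (9), the series $\sum_nn^{-1}e^{-cs_n}$ converges. This contradicts $c<\kappa$, and Theorem 2 is proved.

**Proof of Theorem 1, parts 1 and 2:** For finite $S$, the space $\mathcal H_\mu$ is a closed subspace of $M_0$ on which $I_\mu$ is continuous. Extending $K$ by $+\infty$ off $\mathcal H_\mu$, we obtain part 1 from Theorem 2.

Part 2 follows from (17) by the classical cone argument (compare [12, Chapter 15]). Let $\dim V_\mu\le k$, let $E$ be as above, and let $F$ be the set of probability measures with the same support as $\mu$. From a fixed countable dense family of linear maps $M_0\to\mathbb R^k$, choose a map $P$ that is injective on $V_\mu$. There is an integer $q$ such that

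$$\|\nu-\mu\|\le q\,|P(\nu-\mu)|\qquad\text{for all }\nu\in E\cap F\text{ with }\|\nu-\mu\|\le1/q.$$

Otherwise, a sequence of vectors $(\nu-\mu)/\|\nu-\mu\|$ would converge to a unit vector in $T\cap\mathcal H_\mu\cap\ker P$, contrary to (17).

Group the points $\mu$ according to the countably many possible quadruples $(E,F,P,q)$, and cut each group into finitely many pieces of diameter at most $1/q$. With $\mu_0$ the uniform distribution, the map $\mu\mapsto P(\mu-\mu_0)$ is injective on each piece and has a Lipschitz inverse there. This completes the proof of Theorem 1.

It remains to record the facts about empirical measures. They are standard, but we need them for a sampling law that varies with $n$.

**Lemma 2** *For $\mu\in M_1(S)$ and $u\in\ell^2$,*

$$I_\mu(u)=\sup_{a\in\ell^2}\big[\langle a,u\rangle-\tfrac12\operatorname{Var}_\mu f_a\big].$$

*Let $\nu_n\to\mu$ weakly and $m/n\to\theta\in(0,\infty)$. Let $Y$ have law $\nu_n^{\otimes m}$, and put $\eta_n=(L(Y)-\nu_n)/r_n$. Then*

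$$\lim_n\frac1{s_n}\log Ee^{s_n\langle a,\eta_n\rangle}=\frac{\operatorname{Var}_\mu f_a}{2\theta}\qquad\text{for all } a\in\ell^2, \tag{18}$$

*and the laws of $\eta_n$ satisfy the LDP in $\ell^2$ with rate function $\theta I_\mu$.*

Since $(\nu_n)$ is arbitrary, these estimates are uniform over sampling laws in $\mu+r_nD$ for any bounded set $D$. This is how they were used above.

**Proof:** Suppose the supremum is finite. Then $f_a-\mu(f_a)\mapsto\langle a,u\rangle$ is a well-defined bounded linear functional on a subspace of the centred functions in $L^2(\mu)$. Let $g$ be its Riesz representative in the closure of that subspace. Then $u=g\mu$, and the supremum equals $\frac12\int g^2d\mu=I_\mu(u)$. Conversely, the supremum is finite for $u\in\mathcal H_\mu$, by the Cauchy–Schwarz inequality. This proves the variational formula.

The limit (18) follows from a Taylor expansion, because $f_a$ is bounded and $\operatorname{Var}_{\nu_n}f_a\to\operatorname{Var}_\mu f_a$.

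By Hoeffding's lemma, there is a constant $C$ such that the coordinates of $\eta_n$ satisfy

$$Ee^{t\eta_n(k)}\le\exp\big(Ct^2\|f_k\|_\infty^2/(2s_n)\big),\qquad t\in\mathbb R. \tag{19}$$

For $f_k\ne0$, this implies $E\exp\{s_n\eta_n(k)^2/(4C\|f_k\|_\infty^2)\}\le\sqrt2$. Choose positive numbers $\omega_k\to\infty$ with $M=\sum_k\omega_k\|f_k\|_\infty^2<\infty$. Jensen's inequality gives

$$E\exp\Big\{\frac{s_n}{4CM}\sum_k\omega_k\eta_n(k)^2\Big\}\le\sqrt2.$$

The sets $\{u:\sum_k\omega_ku_k^2\le R\}$ are compact, so $(\eta_n)$ is exponentially tight.

Now apply [3, Corollary 4.5.27]. It states that an exponentially tight family on a Banach space satisfies the LDP if its limiting logarithmic moment generating function is finite, Gâteaux differentiable and weak\* lower semicontinuous. The rate function is the convex dual of that limit. The limit in (18) is a continuous non-negative quadratic form, and its dual is $\theta I_\mu$. The lemma follows.

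**Example.** Dirichlet process priors, with the usual version of the posterior, satisfy the MDP of this section at every $\mu$, with $V_\mu=\mathcal H_\mu$.

To check this, let $(x_n)$ be close to $\mu$, draw $\nu$ from the posterior, and let $\bar\nu_n$ be its mean. Then $\|\bar\nu_n-\mu\|=o(r_n)$. Put $\eta_n=(\nu-\bar\nu_n)/r_n$. A $\mathrm{Beta}(p,q)$ variable is sub-Gaussian with variance proxy $1/(4(p+q+1))$ [11]. Integrating over the level sets of a bounded function and using Jensen's inequality gives (19), and the same bound for $\langle a,\eta_n\rangle$ with $f_a$ in place of $f_k$.

Write $\nu=\Gamma/\Gamma(S)$, where $\Gamma$ is a gamma process with parameter measure $(n+O(1))\bar\nu_n$. For $g=f_a-\bar\nu_n(f_a)$,

$$\log Ee^{tr_n\Gamma(g)}=-(n+O(1))\int\log(1-tr_ng)\,d\bar\nu_n=s_n\big(\tfrac12t^2\operatorname{Var}_\mu f_a+o(1)\big).$$

So $\Gamma(g)/b_n$ satisfies a one-dimensional LDP by the Gärtner–Ellis theorem. It is exponentially equivalent to $\langle a,\eta_n\rangle$, because deviations of $\Gamma(S)/n$ from $1$ have probability exponentially small in $n$. Varadhan's lemma, justified by the sub-Gaussian bound, gives (18) with $\theta=1$. The proof of Lemma 2 then yields the LDP with rate function $I_\mu$.

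For infinite $S$ we do not claim that every penalty satisfying (a)–(c) occurs. The constraints are nevertheless sharp there, since the priors of Theorem 1 can be placed on any finite subset of $S$.
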